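\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Pthree}{\mathcal{P}_3}
\newcommand{\Pall}{\mathcal{P}_{\mathrm{all}}}

\begin{document}

\title{Minimal $\ell_2$ Gains for Networked Control Systems with time-varying Delays of Unnumbered Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A feedback loop is considered whose scalar output is sent in unnumbered packets over a lossless network with delays that vary by at most $N$ steps. The small gain criterion of Steinberger and Horn uses an $\ell_2$ gain of about $0.9N$ for this network. We determine how far the gain can be reduced if the hold is replaced by any causal processing of the arriving data, and the nominal delay by any stable linear model with unit dc-gain. If one arbitrary packet per time step is passed on, as in their protocol, the infimum is exactly $\sqrt{N(2N+1)/6}\approx 0.577N$. It is approached by linear time-varying receivers of growing latency. Neither nonlinear processing nor time stamps on the passed packets lower it. If all packets are read, without synchronization, the minimum is $N/2$. For a pure nominal delay we prove bounds that separate the two cases: the gain exceeds $(2N+1)/\pi$ in the first, whereas $\frac12\sqrt{\lceil 3N^2/2\rceil}\approx0.612N$ is achievable in the second.
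\end{abstract}

\section{Introduction}

A stability criterion for a networked control system (NCS) is judged by the range of time-varying delays that it certifies. In criteria based on the small gain theorem (SGT), this range is determined by the $\ell_2$ gain from the increments of the transmitted signal to the error caused by the network \cite{KaoLincoln}. Much work has gone into bounding such gains. Delays on both sides of a nominal value are treated in \cite{ShustinFridman}. The factor $2/\pi$ for sample-and-hold devices is derived in \cite{Mirkin}, and discrete-time and asynchronous versions are given in \cite{Wildhagen,Cantoni}. The nominal delay is replaced by the mean of two delays in \cite{Gu,LiGao} and by a combination of three in \cite{ThreeTerm}. A recent alternative uses a parametric uncertainty \cite{Talitckii}. In these works, the device that produces the delayed signal is given.

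In a packetized network, part of that device is chosen by the designer. Steinberger and Horn \cite{SH1,SH2} showed that the gain depends on how packets are selected and held. In \cite{SH3}, which is the starting point of the present paper, they also optimize the nominal delay. For a delay variation of $N$ steps, they obtain $\lceil N/2\rceil$ if packets are numbered (protocol $\mathcal P_1$), and a table of values close to $0.9N$ if they are not (protocol $\Pthree$). This leaves open how much of the difference is due to missing information, and how much is due to the zero order hold and the form of the nominal model.

Post-processing against timing errors has been studied for random jitter \cite{Weller}. The question above is instead a worst case one, and we use two standard ideas of optimal recovery \cite{MicchelliRivlin}. Lower bounds come from signals that produce the same data, and the midpoint of an interval is the best guess for a point in it. The contributions are:
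\begin{enumerate}
\item[(a)] For protocol $\Pthree$, the infimum of the gain over all causal receivers and all stable nominal models with unit dc-gain is shown to be $\sqrt{N(2N+1)/6}$ for every $N$. The main tool is a sharp quadrature inequality for samples whose positions are unknown and may be out of order.
\item[(b)] If simultaneous packets are read instead of discarded, the corresponding minimum without synchronization is $N/2$. The loss in (a) relative to numbered packets is therefore due to the discarding.
\item[(c)] For a pure nominal delay, i.e., for the unchanged test of \cite{SH3}, we give lower bounds for all receivers, and a receiver that reads all packets and beats everything possible under $\Pthree$. The exact optima for a pure delay are not determined.
\end{enumerate}

\emph{Notation:} Sequences $y=(y_k)$ are indexed by $k\in\mathbb Z$, and $\|y\|_T^2=\sum_{k\le T}y_k^2$. The response of a transfer function $D(z)$ to $y$ is written as $Dy$. Intervals $[a,b]$ of indices contain integers only, $|I|$ is the number of elements of $I$, and $x^+=\max\{x,0\}$.

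\section{Problem Statement}

The loop consists of a plant $P(z)$ with scalar output $y$, a network, a receiver with output $c$, and a linear controller $-R(z)$ with input $c$. All constant delays are included in $P(z)$, and $R(z)P(z)$ is strictly proper.

\begin{assumption}[Network]\label{as:net}
For every $j\in\mathbb Z$, the value $y_j$ is sent in packet $j$, which arrives at time $j+\tau_j$. The delays $\tau_j\in[0,N]$ are arbitrary. The integer $N\ge1$, called $\hat\tau_N$ in \cite{SH3}, is known. The loop starts at rest, so $y_j=0$ for $j<0$.
\end{assumption}

Since there is no first packet, the number of packets under way cannot be found by counting arrivals. This expresses the absence of synchronization. Packets carry no numbers, and two protocols are considered.

Protocol $\Pthree$: Whenever packets arrive, the payload of an arbitrary one of them is passed to the receiver. The others are discarded \cite{SH2,SH3}.

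Protocol $\Pall$: All payloads that arrive at the same instant are passed to the receiver as an unordered list.

\begin{definition}[Receiver and model]
A receiver is any rule that computes $c_k$ from the payloads passed on up to time $k$ and from their arrival instants. It may be nonlinear and time-varying and may have unlimited memory. A model is a proper stable rational transfer function $D(z)$ with $D(1)=1$.
\end{definition}

\begin{definition}[Gain]\label{def:gain}
Let $v_k=y_k-y_{k-1}$ and $w=c-Dy$. The gain $\alpha$ of a receiver with respect to a model is the least constant such that
\begin{equation}\label{eq:gain}
\|w\|_T\le\alpha\|v\|_T
\end{equation}
for all $T$, all $y$ and delays as in Assumption~\ref{as:net}, and all packet selections that the protocol allows.
\end{definition}

In \cite{SH3}, the receiver is a zero order hold and $D(z)=z^{-\tau_A}$. The acausal uncertainty used there is the map $v\mapsto w$ followed by an advance of $\tau_A$ steps, which does not change the $\ell_2$ gain. Our goal is to minimize $\alpha$ over all receivers and models.

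\section{Stability Criterion and Minimal Gains}

Suppose that the nominal loop, in which $c=Dy$, is internally stable. The actual loop satisfies $v=v^0+Mw$, where $v^0$ is the nominal response to the external inputs and
\begin{equation}
M(z)=\frac{-R(z)P(z)}{1+R(z)P(z)D(z)}\,\frac{z-1}{z}\,.
\end{equation}
If
\begin{equation}\label{eq:test}
\|M(z)\|_\infty\,\alpha<1\,,
\end{equation}
then \eqref{eq:gain} gives $\|v\|_T\le\|v^0\|_T/(1-\alpha\|M\|_\infty)$ for all $T$. Hence $w$ is bounded in terms of the external inputs, and the loop is finite gain $\ell_2$ stable. This is the classical SGT \cite{Vidyasagar}, which does not require a linear receiver. For $D(z)=z^{-\tau_A}$, condition \eqref{eq:test} is the test of \cite{SH3}.

We first describe a receiver for $\Pthree$. A payload that is passed on at time $t$ was sent within the \emph{window} $J(t)=[t-N,t]$.

\begin{definition}[Weighting receiver $\mathcal W_n$]
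Fix an integer $n\ge1$. At time $k$, let $I=[k-N-n+1,k-N]$. The windows of the arrival instants $t\le k$ cover $I$, because $j\in J(j+\tau_j)$. Choose, by a fixed rule, a subcover from which no window can be removed. Each $j\in I$ lies in one or two of its windows. Let $\hat y_j$ be the mean of the corresponding payloads, and put $c_k=\frac1n\sum_{j\in I}\hat y_j$.
\end{definition}

This receiver is linear in the payloads, and its weights depend only on the arrival instants. Throughout, let
\begin{equation}
\Gamma=\frac{N(2N+1)}{6}=\frac{N^2}{4}+\frac{(N+1)^2-1}{12}\,.
\end{equation}

\begin{theorem}[Minimal gain for $\Pthree$]\label{th:P3}
Let Assumption~\ref{as:net} hold and let protocol $\Pthree$ be used.
\begin{enumerate}
\item[(a)] Every receiver has gain $\alpha\ge\sqrt\Gamma$ with respect to every model.
\item[(b)] With respect to $D(z)=\frac1n\sum_{i=0}^{n-1}z^{-N-i}$, the receiver $\mathcal W_n$ has gain
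\begin{equation}
\alpha\le\sqrt\Gamma\,\Big(1+\frac{5N}{n}\Big)\,.
\end{equation}
Hence, the infimum of $\alpha$ over all receivers and models equals $\sqrt\Gamma$.
\item[(c)] With respect to every pure delay $D(z)=z^{-\tau_A}$, every receiver has gain
\begin{equation}\label{eq:pure}
\alpha\ge\frac{1}{2\sin\frac{\pi}{4N+2}}>\frac{2N+1}{\pi}\,.
\end{equation}
\item[(d)] A zero order hold followed by a proper stable rational filter $G(z)$ with $G(1)=1$ has gain $\alpha\ge(14N+1)/18$ with respect to every model.
\end{enumerate}
Parts (a) and (c) remain true if the receiver is told the sending instant of every payload passed to it.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:P3}.
\end{IEEEproof}

\begin{remark}
Part (d) shows that smoothing alone cannot reach $\sqrt\Gamma$; the weights have to follow the arrival instants. By the last statement of the theorem, time stamps do not lower the infimum once the selection has been made.
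\end{remark}

Under $\Pall$, packet $k-N$ is always among those received during $[k-N,k]$. The \emph{midrange receiver} takes as $c_k$ the mean of the largest and the smallest payload received during this interval.

\begin{theorem}[Minimal gain for $\Pall$]\label{th:all}
Let Assumption~\ref{as:net} hold and let protocol $\Pall$ be used.
\begin{enumerate}
\item[(a)] The minimum of $\alpha$ over all receivers and models equals $N/2$. It is attained by the midrange receiver with
\begin{equation}\label{eq:threetap}
D(z)=\tfrac14\big(1+z^{-N}\big)^2\,.
\end{equation}
\item[(b)] With respect to $D(z)=z^{-N}$, the midrange receiver has gain
\begin{equation}\label{eq:midpure}
\alpha\le\tfrac12\sqrt{\big\lceil 3N^2/2\big\rceil}\,.
\end{equation}
\item[(c)] With respect to every pure delay, even a receiver that is told the whole sequence $(\tau_j)$ has gain $\alpha>2N/(\pi+2)$.
\end{enumerate}
\end{theorem}
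\begin{IEEEproof}
See Appendix~\ref{app:all}.
\end{IEEEproof}

\begin{table}[!t]\centering
\caption{Gains and bounds for different $N$, rounded.}
\label{tab:gains}
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lcrrrrr}
\hline
$N$ & & 1 & 3 & 5 & 10 & 50\\
\hline
$\Pthree$, hold, listed in \cite{SH3} & & 1.00 & 2.78 & 4.63 & 9.09 & 45.23\\
$\Pthree$, hold and filter & $\ge$ & 0.83 & 2.39 & 3.94 & 7.83 & 38.94\\
$\Pthree$, pure delay & $\ge$ & 1.00 & 2.25 & 3.51 & 6.69 & 32.15\\
$\Pthree$, infimum & $=$ & 0.71 & 1.87 & 3.03 & 5.92 & 29.01\\
$\Pall$, midrange, pure delay & $\le$ & 0.71 & 1.87 & 3.08 & 6.12 & 30.62\\
$\Pall$, minimum & $=$ & 0.50 & 1.50 & 2.50 & 5.00 & 25.00\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab:gains} compares the results. Since $(3N^2+1)/8<(2N+1)^2/\pi^2$, bound \eqref{eq:midpure} lies below \eqref{eq:pure} for every $N$. Thus, in the unchanged test of \cite{SH3}, no processing after $\Pthree$ matches the midrange receiver. Theorem~\ref{th:all}(c) limits what synchronization could add in that test.
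\end{remark}

\begin{remark}
The values listed in \cite{SH3} are computed from truncated constant inputs and can lie below the gain of the hold. For $N=3$ and $\tau_A=2$, the burst pattern of Appendix~\ref{app:P3} with selection of the oldest packet maps $(v_1,\dots,v_4)=(3,3,2,1)$ to the errors $-(3,6,8,9)$. The ratio of the norms is $\sqrt{190/23}>2.87$, while $2.7839$ is listed. Our proofs do not use the listed values.
\end{remark}

\begin{remark}
The lower bounds concern the gain in Definition~\ref{def:gain}. They do not say that a particular loop which violates \eqref{eq:test} is unstable, and they do not cover receivers that also use the plant input.
\end{remark}

\section{Example}

Let $P(z)=\hat P(z)z^{-\hat d}$ be controlled by a filtered Smith predictor as in \cite{SH2,SH3}, with $\hat D(z)=z^{-\hat d}D(z)$ in place of the nominal delay. That is, $R=CF/(1+CH)$ with $H=\hat P(1-\hat DF)$. On the unit circle,
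\begin{equation}
|M(z)|=\bigg|F(z)\,\frac{C(z)\hat P(z)}{1+C(z)\hat P(z)}\,(z-1)\bigg|\,.
\end{equation}
For a stable plant, $C$ and $F$ can be kept when $D$ is changed. Theorem~\ref{th:P3} then shows that some receiver and model pass \eqref{eq:test} under $\Pthree$ if and only if $\|M\|_\infty\sqrt\Gamma<1$. The price of a large $n$ is a slower rejection of disturbances.

For an unstable plant, $F\hat D=1$ must hold at the unstable poles, so latency increases $\|M\|_\infty$ and the short model \eqref{eq:threetap} is preferable. The plant in \cite{SH3} has $\hat P(z)=0.0051271/(z-1.051)$ and $\hat d=5$. We follow the design rule used there: a PI controller places both nominal poles at $0.95$, and $F$ has its pole at $0.95$. This gives
\begin{gather*}
\frac{C\hat P}{1+C\hat P}=\frac{0.151z-0.1485}{(z-0.95)^2}\,,\qquad
F=\frac{0.05+f(z-1)}{z-0.95}\,,
\end{gather*}
with $f$ determined by $F(1.051)\hat D(1.051)=1$. For $f>1$, the three zeros of $M$ lie in $(0.95,1]$. The magnitude then increases with frequency, and $\|M\|_\infty=|M(-1)|$.

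For the midrange receiver with $N=4$ and $D(z)=z^{-4}$, one finds $f\approx2.118$ and $\|M\|_\infty\approx0.338$, so the left side of \eqref{eq:test} is below $0.83$. For $N=5$ and model \eqref{eq:threetap}, one finds $f\approx2.226$ and $\|M\|_\infty\approx0.356$, so it is below $0.90$. Stability is thus certified for $N=5$ without packet numbers. The values in \cite{SH3} are $N=3$ without numbers and $N=6$ with numbers.

\section{Conclusion}

For a lossless network with unnumbered packets and a free choice of receiver and model, the gain in the criterion of \cite{SH3} has the exact limit $\sqrt{N(2N+1)/6}$ if one arbitrary packet per step is kept. It has the limit $N/2$ if all packets are kept and there is no synchronization. The second limit is attained with a memory of $N+1$ steps. We do not know whether the first is attained. For a pure nominal delay, the best gain under $\Pall$ lies between $N/2$ and \eqref{eq:midpure}, and the best gain under $\Pthree$ is strictly larger. Their exact values for general $N$ remain open.

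\appendices
\section{Proof of Theorem~\ref{th:P3}}
\label{app:P3}

Two observations are used for the lower bounds. First, if two signals $y,y'$ with increments $v,v'$ can produce the same data at the receiver, they produce the same $c$. The triangle inequality and \eqref{eq:gain} give
\begin{equation}\label{eq:twopoint}
\|D(y-y')\|_T\le\alpha\big(\|v\|_T+\|v'\|_T\big)\,.
\end{equation}
In particular, $\|Dy\|_T\le\alpha\|v\|_T$ if $y'=-y$. Second, if a sequence $u$ converges to a periodic sequence with mean $\bar u$, then $\liminf_{T\to\infty}\|u\|_T^2/T\ge\bar u^2$.

\subsection{Lower Bounds}

We use the \emph{burst pattern} of \cite{SH2,SH3}. The indices are split into blocks $[i(N+1),i(N+1)+N]$, $i\in\mathbb Z$, and all packets of a block arrive at its last instant.

\subsubsection{Part (a)}
Let the oldest packet be selected for even $i$ and the newest for odd $i$. Only packets with $j\equiv0$ or $j\equiv2N+1$ modulo $2N+2$ are then passed on. For $j\ge0$, let $y$ have period $2N+2$, with
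\begin{equation*}
y_j=\tfrac12\,j\,(2N+1-j)\,,\qquad 0\le j\le2N+1\,.
\end{equation*}
All passed payloads vanish, so $y$ and $-y$ produce the same data, with or without time stamps. Over one period, the increments are $0,N,N-1,\dots,-N$, and
\begin{equation*}
\sum y_j=\sum v_j^2=\tfrac13N(N+1)(2N+1)=(2N+2)\,\Gamma\,.
\end{equation*}
Thus $\|v\|_T^2/T\to\Gamma$, and $Dy$ converges to a periodic sequence with mean $\Gamma$. By \eqref{eq:twopoint}, $\Gamma^2\le\alpha^2\Gamma$.

\subsubsection{Part (c)}
Use the same selection. Put $y_j=\sin\frac{\pi j}{2N+1}$ on $[0,2N+1]$ and $y_j=0$ elsewhere. Again, all passed payloads vanish. Since $\|v\|_2=2\sin\frac{\pi}{4N+2}\,\|y\|_2$ and $\|Dy\|_2=\|y\|_2$, inequality \eqref{eq:twopoint} gives \eqref{eq:pure}.

\subsubsection{Part (d)}
Let $b$ be the output of the hold. Then $w=G(b-y)+Ev$, where $E=(G-D)/(1-z^{-1})$ is stable. Put $\theta=E(1)$. Zero delays and $v_k=1$ for $k\ge0$ give $\alpha\ge|\theta|$.

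Next, take the burst pattern and always select the oldest packet. The increment $v_s$ appears in $y_k-b_k$ at $a_s$ instants $k$, where $a_s$ runs periodically through $2N,2N-1,\dots,N$. Choose $v_s=\theta-a_s$ for $s\ge0$. The mean of the periodic limit of $w$ equals the mean of $(\theta-a_s)v_s=v_s^2$. Therefore,
\begin{equation*}
\alpha^2\ge\big(\tfrac32N-\theta\big)^2+\tfrac1{12}N(N+2)\,.
\end{equation*}
The right side equals $\theta^2$ at $\theta=(14N+1)/18$ and increases as $\theta$ decreases from there. Together with $\alpha\ge|\theta|$, this proves (d).

\subsection{A Quadrature Inequality}

The sequence $\kappa$ below is the discrete Peano kernel of a quadrature rule. The weights of the rule are computed from the windows, without knowledge of the nodes $x_i$.

\begin{lemma}\label{le:quad}
Let $t_1<\dots<t_m$ be integers. Put $g_i=t_{i+1}-t_i$ for $1\le i<m$ and $g_0=g_m=N+1$, and assume
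\begin{equation}\label{eq:gaps}
g_i\le N+1\,,\quad g_{i-1}+g_i\ge N+2\,,\quad 1\le i\le m\,.
\end{equation}
Let $x_i\in J(t_i)$ be pairwise distinct. With $K=[t_1-N,t_m]$ and $\omega_i=(g_{i-1}+g_i)/2$, define
\begin{equation}\label{eq:kappa}
\kappa_s=\big|\{j\in K:j<s\}\big|-\sum_{i:\,x_i<s}\omega_i\,.
\end{equation}
Then $\sum_s\kappa_s^2\le\Gamma\,|K|$.
\end{lemma}

\begin{IEEEproof}
Since $\sum_i\omega_i=|K|$, we have $\kappa_s=0$ for $s\notin K$. Extend the data to all $i\in\mathbb Z$ by $t_{i+m}=t_i+|K|$ and $x_{i+m}=x_i+|K|$. This is consistent with $g_0=g_m=N+1$ and preserves \eqref{eq:gaps}. In particular,
\begin{equation}\label{eq:order}
x_{i'}-x_i\ge t_{i'}-t_i-N\ge2\qquad\text{for } i'\ge i+2\,.
\end{equation}
Let $\delta_i=t_i-x_i\in[0,N]$ and define
\begin{align*}
e_i&=\delta_{i+1}-\delta_i\,, & L_i&=x_{i+1}-x_i=g_i-e_i\ne0\,,\\
\sigma_i&=\tfrac12(N-\delta_i-\delta_{i+1})\,, & \mu_i&=\tfrac12(t_i+t_{i+1}-N+1)\,.
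\end{align*}
Then $|\sigma_i|\le(N-|e_i|)/2$, $\mu_0=\min K$ and $\mu_i-\mu_{i-1}=\omega_i$. Over the $|L_i|$ integers $s$ with $\min\{x_i,x_{i+1}\}<s\le\max\{x_i,x_{i+1}\}$, the mean of $s-\mu_i$ is $\sigma_i$. Its mean square is
\begin{equation}
q_i=\sigma_i^2+\tfrac1{12}(L_i^2-1)\,.
\end{equation}

\emph{Step 1: an identity.} Fix $s\in K$ and consider
\begin{equation*}
Q_s=\sum_{i\in\mathbb Z}\big(\mathbf 1_{x_i<s}-\mathbf 1_{x_{i+1}<s}\big)(s-\mu_i)^2\,.
\end{equation*}
Let $r$ be the least index with $x_r\ge s$. By \eqref{eq:order}, the set $\{i:x_i<s\}$ is either $\{i<r\}$ or $\{i<r\}\cup\{r+1\}$. In the first case, $\kappa_s=s-\mu_{r-1}$ and $Q_s=\kappa_s^2$. The second case occurs exactly if $x_{r+1}<s\le x_r$. With $A=s-\mu_r$, we then have $\kappa_s=A+\omega_r-\omega_{r+1}$ and
\begin{equation*}
Q_s=(A+\omega_r)^2-A^2+(A-\omega_{r+1})^2=\kappa_s^2+2\omega_r\omega_{r+1}\,.
\end{equation*}
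By periodicity, $\sum_{s\in K}Q_s=\sum_{i=1}^mL_iq_i$ and $\sum_{i=1}^mL_i=|K|$. Hence $\Gamma|K|-\sum_s\kappa_s^2=\sum_{i=1}^mS_i$ with
\begin{equation}
S_i=L_i(\Gamma-q_i)+2\omega_i\omega_{i+1}(-L_i)^+\,.
\end{equation}
It remains to show that $\sum_{i=1}^m S_i\ge0$.

\emph{Step 2: single terms.} Call $i$ \emph{maximal} if $L_i=2N+1$, i.e., if $g_i=N+1$, $\delta_i=N$ and $\delta_{i+1}=0$. We prove four statements.

(i) \emph{If $i$ is maximal, then $S_i=-\Gamma$.} Indeed, $q_i=N(N+1)/3=\Gamma+N/6$.

(ii) \emph{If $L_i\ge1$ and $i$ is not maximal, then $S_i\ge\Gamma e_i^+/N$.} For $e_i\ge0$, we have $L_i\le N+1-e_i$, and so
\begin{equation*}
q_i\le\tfrac16(N-e_i)\big(2(N-e_i)+1\big)\le\Gamma(1-e_i/N)\,.
\end{equation*}
For $e_i<0$, the bound on $|\sigma_i|$ and $L_i=g_i+|e_i|$ give
\begin{equation}\label{eq:qneg}
q_i\le\frac{N^2}4+\frac{g_i^2-1}{12}+\frac{|e_i|\,(2|e_i|+g_i-3N)}{6}\,.
\end{equation}
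The last term is positive only if $|e_i|=N$ and $g_i=N+1$, which is the maximal case. Otherwise $q_i\le\Gamma$.

(iii) \emph{If $L_i\ge3$ and $g_i\le(N+1)/2$, then $S_i\ge\Gamma/2$.} Here $q_i\le N^2/4+(g_i^2-1)/12$. This follows from $L_i\le g_i$ if $e_i\ge0$, and from \eqref{eq:qneg} otherwise. Thus $S_i\ge3(N+1)^2/16$, while $\Gamma\le(N+1)^2/3$.

(iv) \emph{If $L_i\le-1$, then}
\begin{equation*}
S_i\ge|L_i|\,(2\omega_i\omega_{i+1}-\Gamma)\ge|L_i|\,\Gamma/2\,.
\end{equation*}
This follows from $q_i\ge0$ and $2\omega_i\omega_{i+1}\ge(N+2)^2/2\ge3\Gamma/2$.

\emph{Step 3: compensation.} Only maximal indices have $S_i<0$. By (i) and periodicity, it suffices to show that
\begin{equation}\label{eq:stretch}
\sum_{i'<i<i''}S_i\ge\Gamma
\end{equation}
for any two consecutive maximal indices $i'<i''$. Suppose that \eqref{eq:stretch} fails. We claim that $S_i\ge\Gamma e_i/N$ for all $i'<i<i''$. Since these $e_i$ add up to $\delta_{i''}-\delta_{i'+1}=N$, the claim yields a contradiction.

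For $L_i\ge1$, the claim is contained in (ii). Let $L_i\le-1$. As \eqref{eq:stretch} fails, (iv) forces $L_i=-1$, so $g_i=e_i-1$. By \eqref{eq:order}, $L_{i-1}+L_i\ge2$, and hence $L_{i-1}\ge3$. If $g_{i-1}\le(N+1)/2$, then $i-1$ is not maximal, and (iii) and (iv) give $S_{i-1}+S_i\ge\Gamma$, which is excluded. Thus $g_{i-1}\ge N/2+1$, and
\begin{equation*}
2\omega_i\ge\max\{N,\,e_i+N/2\}\ge\tfrac23(N+e_i)\,.
\end{equation*}
Moreover, $\omega_{i+1}\ge(N+2)/2\ge3\Gamma/(2N)$. Therefore $2\omega_i\omega_{i+1}\ge\Gamma(1+e_i/N)$, and the first inequality in (iv) proves the claim.
\end{IEEEproof}

\subsection{Gain of the Weighting Receiver}

Fix $k$. Let $J(t_1),\dots,J(t_m)$, $t_1<\dots<t_m$, be the chosen subcover of $I$, and let $x_i$ be the packet passed on at $t_i$. The $x_i$ are distinct, since each packet arrives once. Every chosen window meets $I$, and together they cover $I$, so $g_i\le N+1$. For $1<i<m$, the inequality $g_{i-1}+g_i\le N+1$ would make $J(t_i)$ removable. Hence \eqref{eq:gaps} holds. The union $K$ of the windows satisfies $I\subseteq K\subseteq[k-2N-n+1,k]$.

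Define $\hat y_j$ for all $j\in K$ by the same rule as on $I$. Windows $i$ and $i+1$ share $N+1-g_i$ indices, so payload $i$ receives the total weight $\omega_i$. Summation by parts gives
\begin{equation*}
\sum_{j\in K}(\hat y_j-y_j)=\sum_s\kappa_sv_s
\end{equation*}
with $\kappa$ from \eqref{eq:kappa}. In the same way, write
\begin{equation*}
n\,w_k=\sum_{j\in I}(\hat y_j-y_j)=\sum_{s\in K}\kappa'_sv_s\,.
\end{equation*}
The term $\hat y_j-y_j$ contains $v_s$ with a coefficient of modulus at most one. This coefficient can be positive only for $j\in[s-N,s-1]$ and negative only for $j\in[s,s+N-1]$. Hence $|\kappa'_s|\le N$.

An index of $K$ to the left of $I$ lies in $J(t_1)$ only, since otherwise $J(t_1)$ would be removable. Its term involves only the $N$ increments inside $J(t_1)$. The same holds on the right with $J(t_m)$. Thus $\kappa'_s\ne\kappa_s$ for at most $2N$ values of $s$. Lemma~\ref{le:quad} and $N^2\le3\Gamma$ give
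\begin{equation*}
\sum_s(\kappa'_s)^2\le\Gamma(n+2N)+2N^3\le\Gamma(n+8N)\,.
\end{equation*}
By the Cauchy--Schwarz inequality,
\begin{equation*}
w_k^2\le\frac{\Gamma(n+8N)}{n^2}\sum_{s=k-2N-n+1}^{k}v_s^2\,.
\end{equation*}
Summing over $k\le T$ and using $(n+8N)(n+2N)\le(n+5N)^2$ proves part (b).

\section{Proof of Theorem~\ref{th:all}}
\label{app:all}

\subsection{Arbitrary Models}

The ramp $y_j=j^+$ with all delays equal to $N$ and the ramp $y'_j=(j-N)^+$ with zero delays produce the same arrivals. We have $(D(y-y'))_k\to N$ and $\|v\|_T,\|v'\|_T\le\sqrt T$. Hence \eqref{eq:twopoint} gives $\alpha\ge N/2$.

For the upper bound, we use the estimate behind the two-term approximation of \cite{Gu,LiGao}. The packets received during $[k-N,k]$ have indices in $[k-2N,k]$ and include packet $k-N$. If $y_j$ is the largest of their payloads, then $2c_k\le y_j+y_{k-N}$. With model \eqref{eq:threetap},
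\begin{equation*}
4w_k\le(y_j-y_k)+(y_j-y_{k-2N})\le\sum_{s=k-2N+1}^k|v_s|\,.
\end{equation*}
The smallest payload gives the same bound for $-4w_k$. The sum has $2N$ terms, so $\|w\|_T\le\frac N2\|v\|_T$. This proves (a).

\subsection{Midrange Receiver with a Pure Delay}

By causality, it suffices to bound $\|w\|_2$ for finitely supported $v$. Let $\mathcal A_k=\{j:k\in J(j+\tau_j)\}$ be the set of packets received during $[k,k+N]$. Since $J(j+\tau_j)$ is an interval that contains $j$, the following holds:
\begin{itemize}
\item[($*$)] If $j\in\mathcal A_k$, then $|j-k|\le N$, and $j\in\mathcal A_{k'}$ for all $k'$ between $j$ and $k$.
\end{itemize}
Let $\overline y_k$ and $\underline y_k$ be the largest and smallest payload in $\mathcal A_k$. For a real level $\eta$, put $\chi_\eta(k)=1$ if $y_k\le\eta<\overline y_k$, $\chi_\eta(k)=-1$ if $\underline y_k\le\eta<y_k$, and $\chi_\eta(k)=0$ otherwise. Then $2w_{k+N}=\int\chi_\eta(k)\,d\eta$, and
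\begin{equation}\label{eq:levels}
4\|w\|_2^2=2\iint_{\eta<\eta'}\sum_k\chi_\eta(k)\chi_{\eta'}(k)\,d\eta\,d\eta'\,.
\end{equation}

Fix $\eta<\eta'$. Call an index $j$ \emph{low} if $y_j\le\eta$, \emph{high} if $y_j>\eta'$, and \emph{middle} otherwise. Call $k$ \emph{active} if $\mathcal A_k$ contains a low and a high index. The product $\chi_\eta(k)\chi_{\eta'}(k)$ equals $1$ for active low or high $k$, equals $-1$ for active middle $k$, and vanishes otherwise. A \emph{passage} is a pair $p<q$ consisting of one low and one high index with only middle indices in between. Let $d=q-p-1$ be their number.

For each active low or high $k$, choose $j\in\mathcal A_k$ of the opposite type. If $k<j$, there is a passage with $k\le p<q\le j$ in which $q$ has the type of $j$. Assign $k$ to the left side of one such passage. If $j<k$, proceed symmetrically with the right side. By ($*$), an index assigned to the left side lies in $[q-N,p]$. Thus each side receives at most $(N-d)^+$ indices.

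If both sides of a passage receive an index, the two chosen packets have opposite types. By ($*$), all $d$ middle indices of the passage are then active, and each contributes $-1$. Different passages have no middle index in common. Hence the inner sum in \eqref{eq:levels} is at most the sum, over all passages, of
\begin{align*}
\Lambda(d)&=\max\{2N-3d,\;N-d,\;0\}\\
&=(N-d)^++(N-2d)^+\,.
\end{align*}

Now fix $p<q$ and consider the pairs $\eta<\eta'$ for which $(p,q)$ is a passage. One level lies between $y_p$ and $y_{p+1}$, and the other between $y_{q-1}$ and $y_q$. The sign of $v_{p+1}$ determines which is which. These pairs have area at most $|v_{p+1}||v_q|$ if $d\ge1$, and area $v_q^2/2$ if $d=0$. Therefore,
\begin{equation*}
4\|w\|_2^2\le\sum_{s,s'}\Lambda(|s-s'|)\,|v_s||v_{s'}|\le\|v\|_2^2\sum_{d\in\mathbb Z}\Lambda(|d|)\,.
\end{equation*}
The last sum equals $N^2+\lceil N^2/2\rceil$, which proves (b).

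\subsection{Receivers that Know the Delays}

Fix an integer $1\le m\le N$ and let $\varphi(t)=\sqrt2\sin\big(\frac\pi4-\frac{\pi t}{2m}\big)$. On the block $[0,2N-m]$, define
\begin{equation*}
y_j=\begin{cases}
1 & 0\le j\le N-m\\
\varphi(j-N+m) & N-m<j<N\\
-1 & N\le j\le 2N-m\,.
\end{cases}
\end{equation*}
Pair $j$ with $j+N$ for $0\le j\le N-m$, and pair $N-m+i$ with $N-i$ for $0<i<m$. Paired packets have opposite payloads, and a packet paired with itself has payload zero. Let both packets of a pair arrive when the later one is sent. All delays are then in $[0,N]$. Repeat the block with alternating sign, and give the packets $j<0$ zero delay. The signals $y$ and $-y$ have the same delays and produce the same unordered lists.

No increment occurs between consecutive blocks. With $\beta=1+2/\pi$, each block contributes
\begin{align*}
\sum y_j^2&=2N+1-m-\cot\frac{\pi}{2m}\ge2N+1-\beta m\,,\\
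\sum v_j^2&\le\int_0^m\varphi'(t)^2\,dt=\frac{\pi^2\beta}{4m}\,,
\end{align*}
apart from the single increment $v_0=1$. Letting $T\to\infty$ in \eqref{eq:twopoint} gives
\begin{equation*}
\alpha^2\ge\frac{4\,\beta m\,(2N+1-\beta m)}{(\pi+2)^2}\,.
\end{equation*}
Choose $m$ as the integer nearest to $(N+\frac12)/\beta$, which lies in $[1,N]$. Then
\begin{equation*}
\beta m\,(2N+1-\beta m)\ge\big(N+\tfrac12\big)^2-\tfrac14\beta^2>N^2\,,
\end{equation*}
which proves (c).

\end{document}
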